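# Tomography of Many Incompatible Subsystems at the Cost of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel single-qubit measurements determine all $k$-qubit marginals of an $n$-qubit state from $O(10^k k\log n)$ copies. One marginal alone needs only about $8^k$ copies, and fewer with quantum memory, but the measurements achieving this are incompatible on overlapping subsystems. We show that optimal tomography can nevertheless be run in parallel. Given any $M$ quantum channels with $D$-dimensional outputs, and joint measurements on at most $t$ copies at a time, almost all outputs can be learned to fixed accuracy from $(D^2+D^3/\sqrt t)\,\mathrm{polylog}(MD)$ copies of the input. For every $t$ this is the cost of a single output, up to the polylogarithmic factor, and it does not depend on the input dimension. For qubit marginals and $1\le t\le(4/3)^k$ we improve "almost all" to "all", using $8^kt^{-1/2}\,\mathrm{poly}(k,\log n)$ copies, which is optimal up to the last factor. The protocols extract many subsystems from each copy and repair the damage with recovery channels learned from earlier measurements. They are not claimed to be computationally efficient.

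## I. Introduction

One rarely wants the whole density matrix of a many-body system. One wants the states of its small subsystems, and there are a great many of these. Cotler and Wilczek [1] showed that parallel single-qubit measurements, scheduled by perfect hash families, determine all $k$-qubit marginals of $n$ qubits in $e^{O(k)}\log^2n$ rounds. Yu [2] showed that $O(10^k\varepsilon^{-2}\log(2M/\delta))$ copies give any $M$ of these marginals to trace-norm error $\varepsilon$, with failure probability $\delta$. For single-qubit measurements the base 10 cannot be lowered [3].

A single subsystem is cheaper. Call a protocol a *$t$-copy protocol* if it measures at most $t$ fresh copies at a time, chooses each measurement from the earlier outcomes, and keeps only classical information between measurements. Tomography of one $D$-dimensional state by such protocols has copy complexity

$$\Theta\big((D^2+D^3/\sqrt t)/\varepsilon^2\big) \tag{1}$$

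for small $\varepsilon$ [4–9]. With $D=2^k$ and $t=1$, the base is 8.

The measurements attaining (1) are entangled across the subsystem, so those for overlapping subsystems conflict. Performing them in turn multiplies the cost by $M$. It would seem that one must choose between the best measurement and parallelism.

We show that this choice is unnecessary, even when there is no locality at all. Let $\mathcal N_1,\dots,\mathcal N_M$ be known channels from a finite-dimensional system to $\mathbb C^D$, with $D\ge2$. For an unknown input $\rho$, call $\rho_i=\mathcal N_i(\rho)$ the $i$th *target*. Examples are marginals of spins, of fermionic modes, or of the logical qubits of different codes. Throughout, logarithms are natural, $C$ and $c$ denote positive absolute constants, accuracy and failure parameters lie in $(0,1)$, and

$$L=\log 2M,\qquad \ell=\log 2D .$$

**Theorem 1.** *For any channels $\mathcal N_i$ and any $t\ge1$, there is a $t$-copy protocol using at most*

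$$C\,(D^2+D^3/\sqrt t)\,(L\ell/\varepsilon)^{C}$$

*copies whose output states satisfy $\frac1M\sum_i\mathbb E\|\hat\rho_i-\rho_i\|_1^2\le\varepsilon^2$ for every $\rho$.*

By Markov's inequality, almost all targets are then learned. Taking every $\mathcal N_i$ to be the identity and using (1) shows that the factor $D^2+D^3/\sqrt t$ is necessary. Without quantum memory we have a sharper statement, in the Hilbert–Schmidt norm.

**Theorem 2.** *For any channels $\mathcal N_i$, there is a single-copy protocol using $O(DL^5\ell^5/\alpha^4)$ copies whose output states satisfy $\frac1M\sum_i\mathbb E\|\hat\rho_i-\rho_i\|_2^2\le\alpha^2$ for every $\rho$.*

Setting $\alpha=\varepsilon/\sqrt D$ gives trace-norm error $\varepsilon$ from $O(D^3L^5\ell^5/\varepsilon^4)$ copies. The fourth power is necessary already for $D=2$ (Appendix C).

The average over $i$ cannot in general be replaced by a maximum, since estimating all $n$-qubit Pauli expectations takes exponentially many single copies [10]. For the problem of [1], however, every target can be learned.

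**Theorem 3.** *Fix any $M$ subsets of size $k$ among $n$ qubits, for instance all $\binom nk$ of them, and let $1\le t\le(4/3)^k$. There is a $t$-copy protocol using*

$$O\!\left(\frac{8^k}{\sqrt t}\cdot\frac{k^5\log^6(2M/\delta)}{\varepsilon^4}\right)$$

*copies which, for every $\rho$, learns all $M$ marginals to trace-norm error $\varepsilon$ with probability at least $1-\delta$.*

Together with (1), this determines the copy complexity of overlapping tomography at small fixed accuracy, up to $\mathrm{poly}(k,\log n)$, throughout this range of $t$. For $t=1$ and fixed $\delta$, it improves on [2] once $k\ge C(\log\log n+\log(1/\varepsilon)+1)$.

Two earlier approaches come closest. The dimension-free shadow tomography of Jeronimo, Huang and Liu [11] and of Grewal et al. [12], applied to an operator basis, learns all targets from $D^2\,\mathrm{polylog}(MD)/\varepsilon^2$ copies. So the unlimited-memory end of Theorem 1 is known in a stronger form, but that route measures on the order of $D^2$ or more copies jointly. Alternatively, one can perform tomography on some randomly chosen targets and predict the rest by learning the state [13, 14]. This costs a factor of the logarithm of the input dimension, that is, $n$ in place of $\mathrm{polylog}\,n$.

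Our main tool is the recovery theorem of Fawzi and Renner [15]. Li and Winter [16] used it to manufacture extensions of a known state, and Farhi et al. [17] copied subsystems of a state that can be verified. Our use of the chain rule is in the spirit of Brandão and Harrow [18]. Passing from a prior to the worst case by minimax follows [19, 11, 12], and [11] also uses a recovery map, to decode a classical label. The new ingredients are the extraction lemma and the doubling construction of Section III, which let us learn the recovery channels while using them.

Section II collects the results we borrow, and Section III gives the entropic argument. We treat small $t$ in Section IV, arbitrary $t$ in Section V, and qubit marginals in Section VI.

## II. Review of Tomography and Recovery

**An unbiased estimator.** The debiased Keyl measurement of Pelecanos, Spilecki and Wright [7] acts on $t$ copies of a $D$-dimensional state $\sigma$ and returns a Hermitian matrix $X$. For every Hermitian $O$,

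$$\mathbb EX=\sigma,\qquad \|X\|_\infty\le1+\frac Dt,\qquad \operatorname{Var}\operatorname{tr}(OX)\le\frac{2\operatorname{tr}(O^2\sigma)}t+\frac{2\operatorname{tr}O^2}{t^{3/2}} . \tag{2}$$

The norm bound holds because the eigenvalues of $tX$ are the row lengths of a Young diagram with $t$ boxes, each shifted by less than $D$. The variance bound is their second-moment formula, combined with the bound $2\sqrt t$ on the expected number of rows. For $t=1$ this is the familiar estimator $(D+1)|v\rangle\langle v|-\mathbf 1$ of the uniform POVM.

Fix a unit vector $v$. Apply (2) to the real and imaginary parts of $|j\rangle\langle v|$, and sum over an orthonormal basis $|j\rangle$. The squares of these observables add up to $(\mathbf 1+D|v\rangle\langle v|)/2$, so

$$\mathbb EX^2\preceq\sigma^2+\frac{D\sigma+\mathbf 1}t+\frac{2D}{t^{3/2}}\mathbf 1 . \tag{3}$$

For every $N\ge 1$, there is also a $t$-copy protocol on $N$ copies with

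$$\mathbb E\|\hat\sigma-\sigma\|_2^2\le V/N,\qquad V=4(D+D^2/\sqrt t). \tag{4}$$

For $N\le t$ this follows from the bound $(4D-3)/N$ of O'Donnell and Wright [4]. For $N>t$, average $\lfloor N/t\rfloor$ estimators (2).

We use only the range and the first two moments of these estimators. By Carathéodory's theorem we may therefore assume that they have finitely many outcomes.

**Recovery.** Write $H$ for von Neumann entropy and $F(\varphi,\psi)=\|\sqrt\varphi\sqrt\psi\|_1$. Fawzi and Renner [15] proved that for any state $\varphi_{ABW}$ there is a channel $\mathcal R:B\to AB$ with

$$F\big(\varphi_{ABW},\mathcal R(\varphi_{BW})\big)^2\ge e^{-I(A:W|B)}.$$

If $W$ is classical, with conditional states $\varphi^w$, this fidelity is the mean of the conditional fidelities. Jensen's inequality and $\|\varphi-\psi\|_1^2\le4(1-F^2)$ then give

$$\mathbb E_w\big\|\varphi^w_{AB}-\mathcal R(\varphi^w_B)\big\|_1^2\le4\,I(A:W|B). \tag{5}$$

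The channel $\mathcal R$ does not depend on $w$.

**Priors.** It suffices to prove each mean-square error bound, with a factor of two to spare, when $\rho$ is drawn from an arbitrary known prior of finite support.

To see this, note that the risk of any $N$-copy protocol changes by at most $CN\|\rho-\rho'\|_1$ when $\rho$ is replaced by $\rho'$. So it is enough to control the risk on a sufficiently fine finite net. The risk vectors on that net form a convex set, because protocols can be mixed. By the separation theorem, some protocol has maximal risk on the net arbitrarily close to the worst Bayes risk.

From now on $\rho$ is random, with such a prior, and protocols may depend on the prior.

## III. Entropic Argument

### Extracting many targets from one copy

Suppose that $\rho$ is jointly distributed with finite classical variables $Z_i=(Y_i,W_i)$, for $i=1,\dots,M$. Think of $W_i$ as a label containing information about $\rho_i$. Let $a_i\in\{0,1\}$ be a function of $Y_i$, and call target $i$ *active* if $a_i=1$. Fix a rate $q\in(0,1]$. Set $c_i=a_ib_i$, where the $b_i$ are fresh independent bits of mean $q$.

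An *extractor* processes a fresh copy $B_1$ of $\rho$ in the order $i=1,\dots,M$.

- If $c_i=0$, the register $A_i$ is trivial and $B_{i+1}=B_i$.
- If $c_i=1$, it applies an isometry $B_i\to A_iB_{i+1}$ with $\dim A_i=D$. This isometry depends only on $Z_{<i}$, $Y_i$ and $c_{<i}$.

Thus the extractor reads a target's label only *after* serving that target. For active $i$, let $\Lambda_i$ be the resulting channel from the copy to $A_i$, given $c_i=1$ and averaged over $c_{<i}$. It is a function of $(Z_{<i},Y_i)$.

**Lemma 4.** *There is an extractor such that*

$$\sum_i\mathbb E\Big[a_i\,\big\|\mathbb E[\Lambda_i(\rho)-\rho_i\mid Z_{\le i}]\big\|_1^2\Big]\le8q\log D\,\sum_i\mathbb Ea_i .$$

The register $A_i$ therefore agrees with a label that was not used in producing it. The error per target does not grow with $M$.

*Proof.* Put $\Gamma_i=(Z_{<i},c_{<i})$. Before step $i$, the extractor has applied an isometry $U_i:B_1\to A_{<i}B_i$ determined by $\Gamma_i$. Define

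$$\Phi_i=H(A_{<i}\mid B_i\Gamma_i),\qquad \kappa_i=I(A_{<i}:W_i\mid B_i\Gamma_iY_i).$$

Conditioning on a classical variable means averaging over its values, so it is harmless that the registers depend on $\Gamma_i$.

For each value of $(\Gamma_i,Y_i)$, take the recovery channel $B_i\to A_{<i}B_i$ of (5), with $W=W_i$. Follow it by a channel that inverts $U_i$ on its range, and then by $\mathcal N_i$. This composite acts on $B_i$ alone, since the recovered $A_{<i}$ is a new register. Let the isometry of step $i$ be a Stinespring dilation of the composite, with environment $B_{i+1}$.

Perfect recovery would leave $A_i$ in the conditional state $\mathbb E[\rho_i\mid Z_{\le i}]$, because the coins carry no further information about $\rho$. By (5), contractivity of the trace norm, and convexity in $c_{<i}$, the $i$th term of the sum in the lemma is at most $4\kappa_i$.

It remains to bound $\sum_i\kappa_i$. By strong subadditivity,

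$$H(A_{<i}\mid B_i\Gamma_iY_iW_i)=H(A_{<i}\mid B_i\Gamma_iY_i)-\kappa_i\le\Phi_i-\kappa_i .$$

Given $(\Gamma_i,Y_i,W_i)$, the coin $c_i$ is independent of the state. If $c_i=0$, nothing changes. If $c_i=1$, then

$$H(A_{\le i}\mid B_{i+1})=H(A_{<i}\mid A_iB_{i+1})+H(A_i\mid B_{i+1})\le H(A_{<i}\mid B_i)+\log D .$$

Hence $\Phi_{i+1}\le\Phi_i-\kappa_i+\mathbb Ec_i\,\log D$. Also $\Phi_1=0$, and the dimension bound on conditional entropy gives $\Phi_{M+1}\ge-\sum_i\mathbb Ec_i\,\log D$. Summing over $i$ gives $\sum_i\kappa_i\le2q\log D\sum_i\mathbb Ea_i$. ∎

### Supplying the labels

Lemma 4 is useful only when informative labels exist. We produce them in stages, doubling the number of active targets each time.

Let $J=\lceil\log_2M\rceil$. For each target, independently of everything else, draw bits

$$a_i^0\le a_i^1\le\dots\le a_i^J=1,\qquad \Pr[a_i^s=1]=2^{s-J}.$$

Target $i$ is active in stage $s$ if $a_i^s=1$. During that stage its variables are as follows.

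- $Y_i$ contains $a_i^s$ and everything recorded for target $i$ so far in stage $s$. It may also contain data from a preliminary experiment performed before the bits were drawn.
- $W_i$ contains the earlier activity bits of target $i$ and everything recorded for it in earlier stages.

Every stage obeys the same rules. Fresh copies pass through extractors. Each active target measures its own registers $A_i$, in a manner depending only on $Y_i$, and appends the result to $Y_i$. At the end it computes an estimate $\hat\rho_i^{\,s}$ from $Y_i$.

For $s\ge1$, each extractor is obtained from Lemma 4, applied to the records at some moment of the stage. Their joint law with $\rho$ is fixed by the prior and the earlier part of the protocol, so the definition is not circular. Let $\mathcal G_i$ denote the information in $Z_{\le i}$ at that moment.

For $s=0$ we use a simpler rule. The first target with $c_i=1$ applies $\mathcal N_i$ to the copy, and later ones receive $\mathbf 1/D$. In this stage we let $\mathcal G_i$ include $\rho$ itself, for the analysis only, and we put $a_i^{-1}=a_i^0$.

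In either case, write

$$\omega_i=\mathbb E[\rho_i\mid\mathcal G_i],\qquad\omega_i'=\mathbb E[\Lambda_i(\rho)\mid\mathcal G_i],\qquad\langle f\rangle_s=\frac1M\sum_i\mathbb E[f_i\mid a_i^s=1].$$

**Lemma 5.** *In every stage $s$:*

*(a) each extractor of rate $q$ satisfies $\langle\|\omega'-\omega\|_1^2\rangle_{s-1}\le16q\ell$;*

*(b) given $a_i^s=1$, the pair $(\rho,Y_i)$ at the end of the stage is independent of $a_i^{s-1}$.*

*Proof.* (a) For $s\ge1$, use $a_i^{s-1}\le a_i^s$ in Lemma 4 and divide by $M2^{s-1-J}$.

For $s=0$, let $\pi_i\le q\sum_{j<i}a_j^0$ be the conditional probability that an earlier target has taken the copy. Then $\|\omega_i'-\omega_i\|_1^2\le4\pi_i$, which has mean at most $4qM2^{-J}\le4q$.

(b) Only $s\ge1$ needs proof. The operations of target $j$ use no record of a later target, and they act only on the registers $B_j$ passed on by the earlier ones. So the law of all records is unchanged if we imagine holding every copy at once, and perform all operations of target 1, then all those of target 2, and so on.

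When target $i$ is reached, the joint state of $\rho$, the preliminary data, the earlier records and coins, and the remaining registers is independent of its activity bits. Its operations in stages before $s$ act on different copies from those of stage $s$, and its stage-$s$ operations do not read $W_i$. Once summed over their outcomes, the earlier operations are trace-preserving maps on other registers. They cannot affect the law of $(\rho,Y_i)$. ∎

Part (b) says that a newly activated target does exactly as well as one that already has a label. We therefore need only analyze labelled targets. For these, part (a) allows the new measurements to reproduce what the label already knew.

One difficulty remains. There are about $\log M$ stages, so the error must not grow by a constant factor in each. We will use losses for which the conditional mean is the best estimate, so that the errors add.

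## IV. Parallel Tomography for Small $t$

**Proposition 6.** *Let $t=r_0^2\le D$, where $r_0$ is a power of two, and let $0<\theta\le1/(\ell r_0)$. If $t>1$, suppose that a preliminary experiment supplies Hermitian matrices $\Xi_i$ with $r_0\,\mathbb E\|\Xi_i-\rho_i\|_\infty^2\le\theta$ for every $i$. Then a $t$-copy protocol using $O(L\ell D/(r_0\theta^2))$ further copies achieves*

$$\frac1M\sum_i\mathbb E\|\hat\rho_i-\rho_i\|_2^2\le CL^2\ell^2\theta .$$

For $t=1$ no preliminary experiment is needed. Taking $\theta=c\alpha^2/(L\ell)^2$ and removing the prior proves Theorem 2.

*Proof.* The bias of an extractor is small in trace norm, while the statistical error is small in operator norm. We interpolate between them by using several rates.

For a Hermitian matrix $E$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, define the norm $\|E\|_{(r)}=r^{-1/2}(\lambda_1+\dots+\lambda_r)$. It obeys

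$$\|E\|_{(r)}\le\min\big\{r^{-1/2}\|E\|_1,\ \|E\|_2,\ r^{1/2}\|E\|_\infty\big\}. \tag{6}$$

Let $r$ range over the powers of two in $[r_0,D]$. Since $\sum_{r\le j<2r}\lambda_j^2\le r\lambda_r^2\le\|E\|_{(r)}^2$,

$$\|E\|_2^2\le(r_0-1)\|E\|_\infty^2+\sum_r\|E\|_{(r)}^2 . \tag{7}$$

Include $\Xi_i$ in $Y_i$, taking $\Xi_i=0$ if $t=1$. Each stage consists of three steps. We suppress the target index.

**Step 1.** Perform $T=\lceil D/(r_0^3\theta^2)\rceil$ rounds. At the start of a round, build an extractor of rate $q_r=r\theta$ for each $r\le1/\theta$. Toss its coins once, and pass $t$ fresh copies through it using these same coins. A selected target applies the estimator (2) to its $t$ registers and records $X/q_r$. An active target that was not selected records $0$.

**Step 2.** Let $\bar X_r$ be the mean of the $T$ matrices recorded at scale $r$. For $r>1/\theta$, set $\bar X_r=0$.

**Step 3.** Let $\hat\rho^{\,s}$ be a state minimizing

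$$f(\sigma)=(r_0-1)\|\sigma-\Xi\|_\infty^2+\sum_r\|\sigma-\bar X_r\|_{(r)}^2 .$$

The $J+1$ stages use $O(L\ell tT)$ copies, as claimed.

Let $\mathcal G_\tau$, $\omega_\tau$ and $\omega'_{\tau,r}$ be the quantities of Section III at the start of round $\tau$. Let $\bar\omega$ and $\bar\omega'_r$ be the averages over $\tau$. By (7) and the triangle inequality,

$$\|\hat\rho^{\,s}-\bar\omega\|_2\le\sqrt{f(\hat\rho^{\,s})}+\sqrt{f(\bar\omega)}\le2\sqrt{f(\bar\omega)} . \tag{8}$$

We bound the terms of $\langle f(\bar\omega)\rangle_{s-1}$ in turn. The matrix $\Xi$ is $\mathcal G_\tau$-measurable, so $\omega_\tau-\Xi=\mathbb E[\rho_i-\Xi\mid\mathcal G_\tau]$. By Jensen's inequality the first term contributes at most $\theta$. A scale $r>1/\theta$ contributes at most $1/r<\theta$, by (6).

For the other scales, Lemma 5(a) and (6) bound the bias:

$$\big\langle\|\bar\omega'_r-\bar\omega\|_{(r)}^2\big\rangle_{s-1}\le16q_r\ell/r=16\theta\ell .$$

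Given $\rho$, the records and the coins, the $t$ registers of a selected target are independent copies of one state. The matrix recorded in round $\tau$ therefore has conditional mean $\omega'_{\tau,r}$ given $\mathcal G_\tau$. So $\bar X_r-\bar\omega'_r$ is an average of martingale differences, and Appendix A shows that

$$\big\langle\|\bar X_r-\bar\omega'_r\|_{(r)}^2\big\rangle_{s-1}\le C\theta\ell . \tag{9}$$

There are $O(\ell)$ scales, so $\langle f(\bar\omega)\rangle_{s-1}\le C\theta\ell^2$.

Now put $e_s=\langle\|\hat\rho^{\,s}-\rho_i\|_2^2\rangle_s$ and $e_{-1}=0$. For $s\ge1$, the event $a_i^{s-1}=1$ and the previous estimate $\hat\rho^{\,s-1}$ are $\mathcal G_\tau$-measurable. The conditional mean minimizes squared Hilbert–Schmidt error, so

$$\langle\|\omega_\tau-\rho_i\|_2^2\rangle_{s-1}\le e_{s-1}.$$

This also holds for $s=0$, where $\omega_\tau=\rho_i$. By convexity it holds for $\bar\omega$.

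By Lemma 5(b), $e_s$ can be computed with $\langle\cdot\rangle_{s-1}$ in place of $\langle\cdot\rangle_s$. Hence (8) gives

$$\sqrt{e_s}\le\sqrt{e_{s-1}}+C\ell\sqrt\theta .$$

Every target is active in stage $J$, and $e_J\le CL^2\ell^2\theta$. ∎

## V. Parallel Tomography for Arbitrary $t$

Large batches raise a new problem. Lemma 4 controls only the conditional mean of $\Lambda_i(\rho)$. For the actual $\rho$, this state can fluctuate substantially, and the fluctuation is shared by all copies in a batch. When there are few batches, it need not average out.

We therefore construct a mixture of many extractors which is accurate for the actual state. Tomography enters only through (4).

*Proof of Theorem 1.* Let $\eta\in(0,1)$ be a small parameter, fixed at the end. Put $q=\eta^2/(16\ell)$ and $Q=\lceil2\ell/\eta^2\rceil$. Let $K=2^h$ be the least power of two with $D(2+h/2)^2\le\eta^2K$.

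A stage consists of $Q$ passes. In each pass, perform the following steps for $\tau=1,\dots,K$.

**Step 1.** Build an extractor of rate $q$ from the current records. Denote its channels by $\Lambda_i^\tau$. This uses no copies.

**Step 2.** For each dyadic interval $I\subseteq\{1,\dots,K\}$ ending at $\tau$, take $|I|\lceil V/q^2\rceil$ fresh copies, at most $t$ at a time. Send each through an extractor whose index is uniform in $I$, with independent indices and coins for different copies. An active target that is not selected on a copy substitutes the state $\mathbf 1/D$.

**Step 3.** Given $\rho$ and the past, each active target receives in this way independent copies of $q\sigma_I+(1-q)\mathbf 1/D$, where

$$\sigma_I=\frac1{|I|}\sum_{u\in I}\Lambda_i^u(\rho).$$

It applies (4) to these registers as the batches arrive, subtracts $(1-q)\mathbf 1/D$, and divides by $q$. It records the result $X_I$, which satisfies

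$$\mathbb E\big[\|X_I-\sigma_I\|_2^2\ \big|\ \rho,\text{ past}\big]\le1/|I| . \tag{10}$$

*The fluctuations cancel.* Fix a pass and a target, and condition on $a_i^{s-1}=1$. Let $\mathcal G_\tau,\omega_\tau,\omega'_\tau$ refer to the moment of Step 1. Put

$$\nu_\tau=\Lambda_i^\tau(\rho)-\omega'_\tau,\qquad S_I=\sum_{\tau\in I}\nu_\tau,\qquad\hat S_I=|I|X_I-\sum_{\tau\in I}\omega'_\tau .$$

Then $\mathbb E[\nu_\tau\mid\mathcal G_\tau]=0$. The $\nu_\tau$ are not observed, so they need not be orthogonal. However, $\hat S_I$ is $\mathcal G_\tau$-measurable for every $\tau$ after $I$, and (10) gives $\mathbb E\|\hat S_I-S_I\|_2^2\le|I|$.

Let $u_j^2$ be the largest value of $\mathbb E\|S_I\|_2^2/|I|$ over dyadic intervals of length $2^j$. Then $u_0\le1$. Split an interval $I$ of length $2b=2^{j+1}$ into consecutive halves $I'$ and $I''$. Since $\mathbb E\operatorname{tr}(\hat S_{I'}S_{I''})=0$,

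$$\mathbb E\|S_I\|_2^2=\mathbb E\|S_{I'}\|_2^2+\mathbb E\|S_{I''}\|_2^2+2\,\mathbb E\operatorname{tr}\big((S_{I'}-\hat S_{I'})S_{I''}\big)\le2b\,(u_j^2+u_j).$$

Thus $u_{j+1}\le u_j+\frac12$, and $u_h\le1+h/2$.

Let $X=X_{\{1,\dots,K\}}$ be the last estimate of the pass. Using (10) once more, together with $\|\cdot\|_1\le\sqrt D\|\cdot\|_2$, we get

$$\Big\langle\Big\|X-\frac1K\sum_\tau\omega'_\tau\Big\|_1\Big\rangle_{s-1}\le\sqrt{D/K}\,(2+h/2)\le\eta . \tag{11}$$

*In some pass the conditional mean barely moves.* By concavity, $\langle H(\omega)\rangle_{s-1}$ is nonincreasing during the stage, and it lies in $[0,\log D]$. So there is a pass during which it drops by at most $\ell/Q$. This pass can be chosen in advance from the prior. We use its estimate $X$, and write $\omega_*$ for the conditional mean of $\rho_i$ at its end.

For $\tau$ in this pass, $\omega_\tau=\mathbb E[\omega_*\mid\mathcal G_\tau]$. The mean relative entropy of $\omega_*$ with respect to $\omega_\tau$ is therefore $\langle H(\omega_\tau)-H(\omega_*)\rangle_{s-1}\le\ell/Q$. Pinsker's inequality gives $\langle\|\omega_\tau-\omega_*\|_1\rangle_{s-1}\le\eta$. Lemma 5(a) gives $\langle\|\omega'_\tau-\omega_\tau\|_1\rangle_{s-1}\le\eta$. Combining these with (11),

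$$\langle\|X-\omega_*\|_1\rangle_{s-1}\le3\eta . \tag{12}$$

*The errors add.* Define the estimate of the stage by $\hat\rho^{\,s}=\mathbb E[\rho_i\mid X,\ a_i^s=1]$. By Lemma 5(b) and the tower property, it also equals $\mathbb E[\omega_*\mid X,\ a_i^{s-1}=1]$. Jensen's inequality and (12) give $\langle\|\hat\rho^{\,s}-X\|_1\rangle_{s-1}\le3\eta$, and hence

$$\langle\|\hat\rho^{\,s}-\omega_*\|_1\rangle_{s-1}\le6\eta .$$

The Fannes–Audenaert inequality [20] implies $|H(\sigma)-H(\sigma')|\le C\ell\|\sigma-\sigma'\|_1^{1/2}$ for states on $\mathbb C^D$. Using Lemma 5(b) again,

$$\langle H(\hat\rho^{\,s})\rangle_s=\langle H(\hat\rho^{\,s})\rangle_{s-1}\le\langle H(\omega_*)\rangle_{s-1}+C\ell\sqrt\eta .$$

For $s\ge1$, on the event $a_i^{s-1}=1$, the previous estimate is a conditional mean of $\rho_i$ given part of $W_i$. It is therefore a conditional mean of $\omega_*$, and concavity gives $\langle H(\omega_*)\rangle_{s-1}\le\langle H(\hat\rho^{\,s-1})\rangle_{s-1}$. For $s=0$ we have $\omega_*=\rho_i$. Summing over the stages,

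$$\langle H(\hat\rho^{\,J})-H(\rho_i)\rangle_J\le CL\ell\sqrt\eta .$$

Since $\hat\rho^{\,J}$ is a conditional mean, the left side is the mean relative entropy of $\rho_i$ with respect to $\hat\rho^{\,J}$. Choose $\eta=c\varepsilon^4/(L\ell)^2$. Pinsker's inequality then gives mean squared trace-norm error at most $\varepsilon^2/2$.

The number of copies is

$$(J+1)\,Q\,(h+1)\,K\,\lceil V/q^2\rceil\le C\,DV\,(L\ell/\varepsilon)^C .$$

Removing the prior completes the proof. ∎

## VI. Every $k$-Qubit Marginal

Single-qubit measurements cannot learn a marginal at the cost we want, but they can *check* a proposed marginal. As in [1], the same measurements serve every subset. We can therefore find the subsets on which Proposition 6 failed and apply it again to those alone.

Appendix B proves the following two facts about measurements in random Pauli bases.

- From $N\ge k2^k$ copies one obtains, for every $k$-subset $S$, a matrix $\Xi_S$ with $\mathbb E\|\Xi_S-\rho_S\|_\infty^2\le Ck3^k/N$.
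- Given proposed states $\sigma_S$, put $\Delta_S=2^k\|\sigma_S-\rho_S\|_2^2$. From $O(40^{k/2}\varepsilon^{-2}\log(2/\delta'))$ copies one can test every $S$, accepting if $\Delta_S\le\varepsilon^2/4$ and rejecting if $\Delta_S>\varepsilon^2$. Each decision is wrong with probability at most $\delta'$.

*Proof of Theorem 3.* Round $t$ down to a power of four, and put

$$D=2^k,\qquad r_0=\sqrt t,\qquad\theta=\frac{c\,\varepsilon^2}{2^kk^2L^2}.$$

By the first fact, $O(r_0k3^k/\theta)=O(\sqrt t\,6^kk^3L^2/\varepsilon^2)$ copies provide the preliminary experiment of Proposition 6. Apply that proposition to any nonempty sublist $\mathcal U$ of the given subsets, and remove the prior. With $O(8^kk^5L^5/(\sqrt t\,\varepsilon^4))$ further copies we obtain proposals satisfying

$$\frac1{|\mathcal U|}\sum_{S\in\mathcal U}\mathbb E\Delta_S\le\frac{\varepsilon^2}{32}\qquad\text{for every }\rho. \tag{13}$$

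Start with $\mathcal U$ equal to the whole list. Repeat the following steps $R=\lceil\log_2(2M/\delta)\rceil$ times, with fresh copies, stopping if $\mathcal U$ becomes empty.

**Step 1.** Produce proposals satisfying (13).

**Step 2.** Test them with $\delta'=\delta/(8MR)$.

**Step 3.** Output the accepted proposals, and delete their subsets from $\mathcal U$.

By Markov's inequality, the expected fraction of $\mathcal U$ that survives an iteration is at most $\frac18+\delta'\le\frac12$. So the list is empty at the end, except with probability $\delta/2$. The probability of ever accepting a proposal with $\Delta_S>\varepsilon^2$ is at most $\delta/8$. Since $\|\sigma_S-\rho_S\|_1^2\le\Delta_S$, all outputs are accurate with probability at least $1-\delta$.

Finally, $t\le(4/3)^k$ implies that both $\sqrt t\,6^k$ and $40^{k/2}$ are at most $8^k/\sqrt t$. Adding the costs of the $R$ iterations gives the stated bound. ∎

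## VII. Summary and Discussion

At fixed accuracy, and for every amount of quantum memory, almost all of $M$ incompatible subsystems can be learned at the cost of one, up to polylogarithmic factors. The reason is an entropy balance. Each extraction adds at most $\log D$ to a conditional entropy, and each label that exposes a failure of recovery lowers that entropy. Failures must therefore be rare. Locality enters only in passing from almost all targets to all of them.

These results concern the number of copies. The recovery channels act on the entire system and depend on a prior supplied by a minimax argument, so the Pauli protocols of [1, 2] remain the practical choice. It would be valuable to find efficient extractors for states whose recovery channels are local.

Two quantitative questions remain open. We have not determined the best dependence on $\varepsilon$ and $\log M$ in Theorems 1 and 3. We also do not know whether every marginal can be learned at the cost (1) when $t$ lies between $(4/3)^k$ and roughly $4^k$, where [11, 12] take over. In that range, Theorem 1 covers almost all members of any given list.

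## Appendix A: Application of the Matrix Freedman Inequality

Let $\xi_1,\dots,\xi_T$ be Hermitian $D\times D$ martingale differences with $\|\xi_\tau\|_\infty\le g$ and $\mathbb E[\xi_\tau^2\mid\text{past}]\preceq v\mathbf 1$. Tropp's inequality [21] states that

$$\Pr\Big[\Big\|\sum_\tau\xi_\tau\Big\|_\infty\ge x\Big]\le2D\exp\Big(-\frac{x^2/2}{Tv+gx/3}\Big).$$

Integrating the tail gives

$$\mathbb E\Big\|\frac1T\sum_\tau\xi_\tau\Big\|_\infty^2\le C\Big(\frac{v\ell}T+\frac{g^2\ell^2}{T^2}\Big). \tag{14}$$

To prove (9), fix a target and a scale $r$, and condition on $a_i^{s-1}=1$. Let $\xi_\tau$ be the matrix recorded in round $\tau$ minus $\omega'_{\tau,r}$. Put $g=3D/(q_rt)$. From (2), (3), $\sigma^2\preceq\sigma$ and $t=r_0^2\le D$,

$$\|\xi_\tau\|_\infty\le g,\qquad\mathbb E[\xi_\tau^2\mid\mathcal G_\tau]\preceq g\,(\omega'_{\tau,r}+\mathbf 1/r_0).$$

Let $\Pi_\tau$ project onto the eigenvalues of $\omega'_{\tau,r}$ exceeding $1/r_0$. It is $\mathcal G_\tau$-measurable and has rank at most $r_0$. Split $\xi_\tau=\xi'_\tau+\xi''_\tau$, where $\xi'_\tau=(\mathbf 1-\Pi_\tau)\xi_\tau(\mathbf 1-\Pi_\tau)$. Both parts are martingale differences, and

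$$\mathbb E[(\xi'_\tau)^2\mid\mathcal G_\tau]\preceq\frac{2g}{r_0}\mathbf 1,\qquad\mathbb E\|\xi''_\tau\|_2^2\le2\,\mathbb E\operatorname{tr}(\Pi_\tau\xi_\tau^2)\le4g .$$

Apply (14) to the first part, and orthogonality of martingale differences to the second. By (6),

$$\mathbb E\Big\|\frac1T\sum_\tau\xi_\tau\Big\|_{(r)}^2\le C\Big(\frac{rg\ell}{r_0T}+\frac{rg^2\ell^2}{T^2}+\frac gT\Big).$$

Our parameters give $g/T\le3\theta r_0/r$. Since $r\ge r_0$ and $\theta\ell r_0\le1$, each term is $O(\theta\ell)$. This proves (9).

## Appendix B: Random Pauli Measurements

The moment estimates here are those of [22, 23]. We include the short calculations.

Measure each qubit in an independent uniformly random Pauli basis, obtaining vectors $v_j$. The *snapshot* $\bigotimes_{j\in S}(3|v_j\rangle\langle v_j|-\mathbf 1)$ has mean $\rho_S$ and operator norm $2^k$. Its square has mean

$$\sum_{S'\subseteq S}2^{k-|S'|}\,\rho_{S'}\otimes\mathbf 1\ \preceq\ 3^k\,\mathbf 1 .$$

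Let $\Xi_S$ be the average of $N\ge k2^k$ snapshots. Then (14) gives the first fact of Section VI.

For the second fact, let $x\in\mathbb R^{4^k}$ list the traces of a snapshot against the Pauli strings on $S$, and put $G=\mathbb E\,xx^{\mathsf T}$. A string $P$ of weight $w$ has $G_{PP}=3^w$, so $\operatorname{tr}G=10^k$.

Moreover, $G_{PP'}=\operatorname{tr}\big(\rho_S\,(\mathsf B^{\otimes k})_{PP'}\big)$. Here $\mathsf B$ is the $4\times4$ block matrix with

$$\mathsf B_{00}=\mathbf 1,\qquad\mathsf B_{0a}=\mathsf B_{a0}=\sigma^a,\qquad\mathsf B_{ab}=3\delta_{ab}\mathbf 1\qquad(a,b=1,2,3),$$

where the $\sigma^a$ are the Pauli matrices. The eigenvalues of $\mathsf B$ are $0$, $3$ and $4$. Taking blockwise expectations is a unital positive map, so $\|G\|_\infty\le4^k$. The covariance matrix $\Sigma\preceq G$ therefore satisfies $\|\Sigma\|_\infty\le4^k$ and $\operatorname{tr}\Sigma^2\le40^k$.

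Let $\bar x$ and $\bar y$ be the means of two independent batches of $N$ such vectors. Let $p$ list the Pauli expectations of the proposal $\sigma_S$, and put $d=\mathbb Ex-p$. Then $\|d\|^2=\Delta_S$. The statistic $(\bar x-p)\cdot(\bar y-p)$ has mean $\Delta_S$ and variance

$$\frac{2\,d^{\mathsf T}\Sigma d}N+\frac{\operatorname{tr}\Sigma^2}{N^2}\le\frac{2\cdot4^k\Delta_S}N+\frac{40^k}{N^2}.$$

Take $N=\lceil100\cdot40^{k/2}/\varepsilon^2\rceil$, and accept when the statistic is at most $\varepsilon^2/2$. By Chebyshev's inequality, the error probability is below $1/10$ both when $\Delta_S\le\varepsilon^2/4$ and when $\Delta_S>\varepsilon^2$. A majority vote over $O(\log(2/\delta'))$ repetitions reduces it to $\delta'$.

## Appendix C: The Fourth Power in Theorem 2

We use the standard hypercube method. Let $\gamma_1,\dots,\gamma_M$ be anticommuting Pauli operators, and let $\mathcal N_i$ measure $\gamma_i$ and output the resulting bit. For $z\in\{\pm1\}^M$, take

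$$\rho_z\propto\mathbf 1+\eta\sum_iz_i\gamma_i,\qquad\eta=\frac1{2\sqrt M}.$$

Each $\rho_z$ dominates half the maximally mixed state.

Consider a POVM. Let $\psi_x$ be its elements normalized to unit trace, and let $w_x$ be their probabilities in the maximally mixed state. The $\chi^2$ divergence between the outcome distributions for $z$ and for $z$ with its $i$th sign flipped is at most $8\eta^2\sum_xw_x(\operatorname{tr}\gamma_i\psi_x)^2$. Anticommutation gives $\sum_i(\operatorname{tr}\gamma_i\psi_x)^2\le1$, so these divergences sum to at most $8\eta^2$.

By the chain rule, for any adaptive single-copy protocol on $N$ copies, the corresponding relative entropies of the transcript have average at most $8N\eta^2/M=2N/M^2$. Suppose that $N\le M^2/4$. Pinsker's inequality then shows that any guess of $z_i$ is wrong with probability at least $1/4$, for uniform $z$ and $i$.

Guess $z_i$ by choosing the possible output nearer to $\hat\rho_i$. A wrong guess forces $\|\hat\rho_i-\rho_i\|_2^2\ge\eta^2/2$, so the mean squared error is at least $1/(32M)$. Taking $M=\lfloor1/(33\alpha^2)\rfloor$, for small $\alpha$, shows that $\Omega(\alpha^{-4})$ copies are necessary.
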